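\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\Om}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rphi}{\mathring{\varphi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Low-regret shapes converge at an algebraic rate\\ for almost every source term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shape optimization problem of Kunisch and Simon with missing Dirichlet data is considered. Its low-regret solutions are known to accumulate at no-regret solutions as the parameter $\eps$ tends to zero. We fix all data except the source term and prove that, for almost every source in $H^s$ in the sense of prevalence, the no-regret shape is unique and the whole family of low-regret shapes converges to it in the Hausdorff distance with order $\eps^\gamma$. Here $s\ge0$ is any integer, and no second-order condition is assumed. The exponent $\gamma>0$ depends on the data. If the target lies uniformly above or below all states, every $\gamma<1/(2d+s+1)$ is admissible in dimension $d\in\{2,3\}$. Provided that an adjoint flux does not vanish identically at any no-regret solution, the first-order term of the optimal value is also identified. Finally, an optimality system for the no-regret problem is derived for all data.
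\end{abstract}

\section{Introduction}

When part of the data of an optimization problem is unknown, a design can be judged by its regret, that is, by its largest possible loss relative to a reference design. Minimizing the regret is the no-regret problem. In computations it is replaced by the smoother low-regret problem, in which the unknown datum is penalized with a weight $\eps>0$. For a shape optimization problem with missing Dirichlet data, Kunisch and Simon \cite{KS} justified this replacement by proving convergence along a subsequence. In this work we ask whether the low-regret shapes have a limit, how fast they approach it, and which equations the limit satisfies.

We use the setting of \cite{KS}. Let $D\subset\R^d$, $d\in\{2,3\}$, be a bounded domain with boundary $\Sigma$, let $S$ be a subdomain with boundary $\Gamma$, and let $\Omega=D\setminus\overline S$ be the annular region between them. For a fixed $c_0\in(0,1)$, the admissible deformation fields are
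\[
\Om=\{\varphi\in W^{3,\infty}(D;\R^d):\ \|\varphi\|_{W^{3,\infty}}\le c_0,\ \varphi=0\text{ and }D\varphi=0\text{ on }\Sigma\},
\]
where the norm is understood to dominate the operator norm of $D\varphi$. The images of $\Omega$, $S$ and $\Gamma$ under $\tau_\varphi=I+\varphi$ are denoted by $\Omega(\varphi)$, $S(\varphi)$ and $\Gamma(\varphi)$. The state is $u(\varphi)+v(\varphi,g)$, where
\begin{equation}\label{state}
\begin{aligned}
-\Delta u&=f\ \text{ in }\Omega(\varphi),& u&=0\ \text{ on }\Gamma(\varphi),& u&=g_r\ \text{ on }\Sigma,\\
-\Delta v&=0\ \text{ in }\Omega(\varphi),& v&=0\ \text{ on }\Gamma(\varphi),& v&=g\ \text{ on }\Sigma .
\end{aligned}
\end{equation}
The datum $g_r$ is given, while of $g$ one only knows that it belongs to
\[
\Q=\{g\in L^2(\Sigma):\ g_a\le g\le g_b\}.
\]
The cost is $J(\varphi,g)=\frac12\|u(\varphi)+v(\varphi,g)-u_d\|_{L^2(\omega)}^2$, with an observation region $\omega$ and a target $u_d$. Its linearization at $g=0$ is
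\[
J_1(\varphi,g)=\tfrac12\|u(\varphi)-u_d\|^2_{L^2(\omega)}+\big(u(\varphi)-u_d,v(\varphi,g)\big)_{L^2(\omega)} .
\]
Given a reference field $\rphi\in\Om$, put $L(\varphi,g)=J_1(\varphi,g)-J_1(\rphi,g)$. The no-regret and the low-regret problem consist in minimizing over $\Om$ the functionals
\begin{equation}\label{regret}
J^*(\varphi)=\sup_{g\in\Q}L(\varphi,g),\qquad
J_\eps(\varphi)=\sup_{g\in\Q}\Big[L(\varphi,g)-\frac\eps2\|g\|_\Sigma^2\Big].
\end{equation}
Here $\|\cdot\|_\Sigma$ and $\langle\cdot,\cdot\rangle_\Sigma$ refer to $L^2(\Sigma)$. The minimal values are denoted by $m_0$ and $m_\eps$, and $\varphi_\eps$ is any global minimizer of $J_\eps$. Both functionals depend on $\varphi$ only through $\Gamma(\varphi)$. We therefore measure errors by the Hausdorff distance between $\Gamma(\varphi)$ and $\Gamma(\psi)$, written $d_H(\varphi,\psi)$.

\subsection{Reformulation of the regret functionals}

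Following \cite{KS}, let $w(\varphi)\in H^1_0(\Omega(\varphi))$ solve $-\Delta w=(u(\varphi)-u_d)\chi_\omega$, and let $\nu$ be the outer normal of $\Omega(\varphi)$. Green's formula gives
\begin{equation}\label{decomp}
\begin{gathered}
L(\varphi,g)=j(\varphi)+\langle W(\varphi),g\rangle_\Sigma,\\
j(\varphi)=J(\varphi,0)-J(\rphi,0),\qquad W(\varphi)=\partial_\nu w(\rphi)-\partial_\nu w(\varphi)\ \text{ on }\Sigma .
\end{gathered}
\end{equation}
Hence the suprema in \eqref{regret} are attained at
\[
g^*(\varphi)=g_b\chi_{\{W(\varphi)>0\}}+g_a\chi_{\{W(\varphi)<0\}}
\qquad\text{and}\qquad
g_\eps(\varphi)=P_{[g_a,g_b]}\big(W(\varphi)/\eps\big),
\]
where $P_{[g_a,g_b]}$ is the pointwise projection and $g_a\le0\le g_b$ lie in $H^{1/2}(\Sigma)$. In \cite{KS} the suprema are taken over $\Q\cap H^{1/2}(\Sigma)$. Projecting smooth approximations shows that this set is dense in $\Q$, so the functionals are the same.

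\subsection{Related literature and contributions}

No-regret and low-regret controls go back to Lions \cite{Lions}. For linear systems, the limit $\eps\to0$ and the resulting optimality systems were studied by Nakoulima, Omrane and Velin \cite{NOV}. Abdelli and Castro \cite{AC} recently obtained strong convergence for the wave equation. These control problems are strictly convex, whereas the shape problem has no such structure.

The closest result to ours is \cite[Lemma 3 and Theorem 3]{KS}. It states that $0\le m_0-m_\eps\le C\eps$ and that accumulation points of $(\varphi_\eps)$ minimize $J^*$. We improve it as follows.
\begin{itemize}
\item Fix all data except $f$. For almost every $f\in H^s(D)$, in the sense of Definition \ref{def:ae}, the no-regret shape $\Gamma(\varphi^*)$ is unique and
\[
d_H(\varphi_\eps,\varphi^*)\le C\eps^\gamma
\]
with $C,\gamma>0$ depending on the data. This is Theorem \ref{thm:rate}, our main result. It extends to perturbed targets and to the regret of the cost $J$ without linearization (Corollary \ref{cor:noise}).
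\item If $W\not\equiv0$ at every no-regret solution, then $m_0-m_\eps=\frac\eps2\Theta+o(\eps)$ with an explicit $\Theta$, and $J^*(\varphi_\eps)-m_0=o(\eps)$. Moreover, only the no-regret solutions that maximize $\|g^*\|_\Sigma$ can be limits (Theorem \ref{thm:first}).
\item For all data, no-regret solutions satisfy an optimality system, which is the limit of the low-regret systems (Theorem \ref{thm:kkt}). Its derivation was proposed as future work in \cite[Section 6]{KS}.
\end{itemize}

Growth estimates for shape functionals are commonly deduced from a coercive second variation, see \cite{DL}. Generic uniqueness of minimizers, without a rate, is a classical subject; see the survey \cite{IL}, and \cite{Niu} for a recent geometric instance. Our proof adapts the isolation lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}, in the quantitative form used by Beier and V\"ocking \cite{BV}. There, random weights separate the best solution containing a given element from the best one avoiding it. Here the elements are small balls, and the weights are non-radiating sources, a device familiar from inverse source problems. The main difficulty is that the effect of such a source depends on the unknown $g$, even in sign. We overcome it by combining convexity in $g$ with the boundary doubling inequality of \cite{AE,KN}. The estimates behind Theorem \ref{thm:first} resemble those for the regularization of bang-bang controls \cite{WW,PW}. The measure condition assumed in those papers follows here from unique continuation.

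Section \ref{sec:prelim} collects properties of the governing equations. The rate of convergence is proved in Section \ref{sec:rate}, and the first-order expansion in Section \ref{sec:first}. Section \ref{sec:kkt} contains the optimality system, and Section \ref{sec:end} discusses what remains open.

\section{Preliminary analysis}\label{sec:prelim}

The following assumption is in force throughout. It describes the annular setting of \cite{KS}, except that less regularity is required of $u_d$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[i.] The boundaries $\Sigma$ and $\Gamma$ are connected and of class $C^{2,1}$, $\overline S\subset D$, and $\omega$ is a domain with $\overline\omega\subset\Omega(\varphi)$ for all $\varphi\in\Om$.
\item[ii.] $f\in L^2(D)$, $g_r\in H^{3/2}(\Sigma)$, $u_d\in L^2(\omega)$, and $g_a,g_b\in H^{1/2}(\Sigma)$ satisfy $g_a\le0\le g_b$.
\end{itemize}
\end{assumption}

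We give $\Om$ the topology of $C^2(\overline D;\R^d)$ and $\Q$ the weak topology of $L^2(\Sigma)$. Both sets are then convex, compact and metrizable. Each $\tau_\varphi$ is a diffeomorphism of $\overline D$. The surfaces $\Gamma(\varphi)$ are uniformly of class $C^{2,1}$, and in particular satisfy a uniform two-sided ball condition. The set
\[
K=\bigcup_{\varphi\in\Om}\overline{S(\varphi)}
\]
is a continuous image of $\Om\times\overline S$. It is therefore compact and connected. It contains $S$ and has positive distance from $\Sigma\cup\overline\omega$. We put $\rho=\max(-g_a,g_b)$, which lies in $L^4(\Sigma)$ by the Sobolev embedding. Functions on $\omega$ are extended by zero when they are used as sources.

\subsection{Dependence of the states on the shape}

For $F\in L^2(D)$, let $G_\varphi F\in H_0^1(\Omega(\varphi))$ be the solution of $-\Delta y=F$ in $\Omega(\varphi)$, extended by zero. The operator $G_\varphi$ is self-adjoint in $L^2(D)$. The corresponding operator for the domain $D$ is denoted by $G_D$.

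\begin{lemma}\label{lem:G}
Uniformly in $\varphi\in\Om$,
\[
\|G_\varphi F\|_{H^2(\Omega(\varphi))}+\|G_\varphi F\|_{C^{0,1/2}(\overline D)}\le C\|F\|_{L^2(D)}.
\]
The functions $(G_\varphi F)\circ\tau_\varphi\in H^t(\Omega)$, $t<2$, and $G_\varphi F\in C(\overline D)$ depend continuously on $(\varphi,F)\in\Om\times L^2(D)$.
\end{lemma}

\begin{proof}
The function $(G_\varphi F)\circ\tau_\varphi$ solves a Dirichlet problem in $\Omega$ with uniformly elliptic and uniformly Lipschitz coefficients. This gives the $H^2$ bound. Since $d\le3$, the extension by zero is bounded in $W^{1,6}(D)\subset C^{0,1/2}(\overline D)$. The coefficients and the right-hand side of the transformed problem depend continuously on $(\varphi,F)$, in $L^\infty$ and $L^2$ respectively. Continuity in $H^1(\Omega)$ follows, and interpolation gives it in $H^t(\Omega)$. The last assertion follows from the case $t>3/2$ and the H\"older bound.
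\end{proof}

The boundary data can be moved into the source. Fix $\eta\in C_c^\infty(D)$ equal to $1$ near $K\cup\overline\omega$. Let $Hg$ be the Poisson integral of $g$ in $D$, and set
\[
\Lambda g=\Delta((1-\eta)Hg)=-2\nabla\eta\cdot\nabla Hg-(\Delta\eta)Hg .
\]
By interior estimates, $\Lambda:L^2(\Sigma)\to L^2(D)$ is compact. We have $v(\varphi,g)=(1-\eta)Hg+G_\varphi\Lambda g$, which also gives the meaning of \eqref{state} for $g\in L^2(\Sigma)$. In particular,
\begin{equation}\label{rep}
u(\varphi)=G_\varphi(f+\Lambda g_r),\qquad v(\varphi,g)=G_\varphi\Lambda g\qquad\text{near }K\cup\overline\omega .
\end{equation}
We shall also use the residual and the associated adjoint state,
\begin{equation}\label{resid}
\zeta(\varphi,g,f)=G_\varphi(f+\Lambda g_r+\Lambda g)|_\omega-u_d,\qquad p(\varphi,g,f)=G_\varphi\zeta(\varphi,g,f).
\end{equation}
Both are affine in the pair $(g,f)$.

\begin{lemma}\label{lem:holder}
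For $\varphi,\psi\in\Om$,
\[
\|u(\varphi)-u(\psi)\|_{L^\infty(\omega)}+\|W(\varphi)-W(\psi)\|_{L^\infty(\Sigma)}\le C\,d_H(\varphi,\psi)^{1/2}.
\]
\end{lemma}

\begin{proof}
The function $G_\varphi F-G_\psi F$ is harmonic in $\Omega(\varphi)\cap\Omega(\psi)$ and vanishes on $\Sigma$. On $\Gamma(\varphi)\cup\Gamma(\psi)$ it is bounded by $C\|F\|_{L^2}d_H(\varphi,\psi)^{1/2}$, by Lemma \ref{lem:G}. The maximum principle extends this bound to $\Omega(\varphi)\cap\Omega(\psi)$, which proves the estimate for $u$. It follows that
\[
w(\varphi)-w(\psi)=(G_\varphi-G_\psi)\big[(u(\varphi)-u_d)\chi_\omega\big]+G_\psi\big[(u(\varphi)-u(\psi))\chi_\omega\big]
\]
is bounded by $Cd_H(\varphi,\psi)^{1/2}$ in a fixed collar of $\Sigma$. It is harmonic there and zero on $\Sigma$, so the boundary gradient estimate gives the bound for $W$.
\end{proof}

Consequently $J^*$ and $J_\eps$ are continuous on $\Om$ and attain their minima. From $0\le J^*-J_\eps\le\frac\eps2\|\rho\|_\Sigma^2$ we get
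\begin{equation}\label{basic}
0\le J^*(\varphi_\eps)-m_0\le\frac\eps2\|\rho\|_\Sigma^2 .
\end{equation}
This contains the result of \cite{KS} that accumulation points of $(\varphi_\eps)$ minimize $J^*$.

\subsection{Unique continuation at the boundary}

We need two results of Adolfsson and Escauriaza \cite{AE} and of Kukavica and Nystr\"om \cite{KN}. They hold for Dini domains, and we state them for the domains at hand.

\begin{proposition}\label{prop:uc}
\begin{itemize}
\item[i.] For every sufficiently small $R>0$ and every $A>0$ there is $C_A$ with the following property. Let $\varphi\in\Om$ and $x\in\Gamma(\varphi)$. Let $h\in H^1(B_R(x))$ be harmonic in $B_R(x)\cap\Omega(\varphi)$ and zero in the rest of the ball. If $\|h\|_{L^2(B_R(x))}\le A\|h\|_{L^2(B_{R/4}(x))}$, then
\[
\|h\|_{L^2(B_{2r}(x))}\le C_A\|h\|_{L^2(B_r(x))}\qquad\text{for }0<r\le R/4 .
\]
\item[ii.] Let $h\not\equiv0$ be harmonic in a collar of $\Sigma$ in $D$ and vanish continuously on $\Sigma$. Then $|\partial_\nu h|$ is a weight satisfying a reverse H\"older inequality with exponent $2$ on small surface balls. Consequently $|\partial_\nu h|^{-\kappa}\in L^1(\Sigma)$ for some $\kappa\in(0,1]$.
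\end{itemize}
\end{proposition}

The constant $C_A$ depends on $\Gamma(\varphi)$ only through the uniform $C^{2,1}$ bounds. For such boundaries, part i also follows by odd reflection from the interior doubling inequality \cite{GL}. The last assertion of part ii uses that a reverse H\"older weight is a Muckenhoupt weight \cite{CF}.

\section{From low-regret to no-regret with a rate}\label{sec:rate}

Some sources have to be excluded. If $f$, $g_r$ and $u_d$ all vanish, then $J_\eps\equiv0$, and the shapes $\Gamma(\varphi_\eps)$ need not converge. We use the notion of prevalence \cite{Chr,HSY}, which in finite dimensions means ``Lebesgue almost everywhere''. In this section an integer $s\ge0$ and all data other than $f$ are fixed.

\begin{definition}\label{def:ae}
A property holds for almost every $f\in H^s(D)$ if it holds outside a Borel set $\mathcal N$ for which there is a random element $\Xi$ of $H^s(D)$, with compactly supported law, such that $\mathbb P(f_0+\Xi\in\mathcal N)=0$ for every $f_0\in H^s(D)$.
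\end{definition}

\subsection{Nontriviality of the adjoint states}

Define $T:L^2(\omega)\to L^2(S)$ by $T\zeta=(G_D\zeta)|_S$, and let
\[
\mathcal U=\Big\{f\in H^s(D):\ \inf_{\varphi\in\Om,\,g\in\Q}\|T\zeta(\varphi,g,f)\|_{L^2(S)}>0\Big\}.
\]
We call the target \emph{one-sided} for $f$ if, for some $c>0$, either $\zeta(\varphi,g,f)\ge c$ in $\omega$ for all $(\varphi,g)$, or $\zeta(\varphi,g,f)\le-c$ in $\omega$ for all $(\varphi,g)$. The set of such $f$ is denoted by $\mathcal U_1$. It is contained in $\mathcal U$ because $G_D\chi_\omega>0$. By Lemma \ref{lem:G}, a change $F$ of the source changes all residuals by at most $C\|F\|_{L^2}$ in $L^\infty(\omega)$. Hence both sets are open, and their defining bounds are locally uniform in $f$.

\begin{lemma}\label{lem:line}
There is $f_\bullet\in H^s(D)$ such that every line $f+\R f_\bullet$ contains at most one point outside $\mathcal U$.
\end{lemma}

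\begin{proof}
Let $x_1,\dots,x_n\in S$ be distinct. A linear combination of the Green functions of $D$ with these poles that vanishes on $\omega$ vanishes in $D\setminus\{x_1,\dots,x_n\}$, and so is trivial. Thus the functionals $\zeta\mapsto (T\zeta)(x_i)$ are linearly independent, also on $C_c^\infty(\omega)$. It follows that the closed subspace
\[
Z=\{y\in H_0^{s+2}(D):\ T(y|_\omega)=0\}
\]
has infinite codimension. The image of $H_0^{s+3}(D)$ in $H_0^{s+2}(D)/Z$ lies in a countable union of compact sets. By Baire's theorem there is $y_\bullet\in H_0^{s+2}(D)$ outside $H_0^{s+3}(D)+Z$. We take $f_\bullet=-\Delta y_\bullet$.

The infimum defining $\mathcal U$ is attained, by Lemma \ref{lem:G} and the compactness of $\Lambda$. So if $f$ and $f+tf_\bullet$ lie outside $\mathcal U$, there are states $U$ and $U'$ with these sources such that $T(U|_\omega)=Tu_d=T(U'|_\omega)$. The function $U'-U-ty_\bullet$ is harmonic near $\overline\omega$, so it agrees on $\omega$ with some $\phi\in C_c^\infty(D)$. Then $ty_\bullet+\phi\in Z$, which forces $t=0$.
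\end{proof}

\subsection{Sources that detect the free boundary}

Choose $\Psi_1,\Psi_2,\ldots\in C_c^\infty(B_1)$ whose linear span is dense in $C_c^\infty(B_1)$ for the $C^2$ norm. We arrange that $\Psi_1\ge0$, that $\Psi_1>0$ on $\overline B_{1/2}$, and that $\|\Delta\Psi_i\|_{C^s}\le2^{-i}$. For a ball $B_r(y)\subset D\setminus\overline\omega$ put
\[
F^i_{y,r}(x)=(\Delta\Psi_i)\Big(\frac{x-y}r\Big).
\]
If the ball lies in $S(\varphi)$, then $G_\varphi F^i_{y,r}=0$. If it lies in $\Omega(\varphi)$, then $G_\varphi F^i_{y,r}=-r^2\Psi_i((\cdot-y)/r)$. Therefore
\begin{equation}\label{silent}
G_\varphi F^i_{y,r}=0\ \text{ in }\omega\qquad\text{whenever }\Gamma(\varphi)\cap B_r(y)=\emptyset .
\end{equation}
In general, \eqref{rep} and the self-adjointness of $G_\varphi$ show that the derivative of $J_1$ with respect to the source is
\begin{equation}\label{df}
\partial_fJ_1(\varphi,g)F=\big(\zeta(\varphi,g,f),G_\varphi F\big)_{L^2(\omega)}=\int_Dp(\varphi,g,f)F\,dx .
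\end{equation}
The next lemma bounds this derivative from below when $\Gamma(\varphi)$ passes near the centre of the ball.

\begin{lemma}\label{lem:detect}
Let $\mathcal B$ be a closed ball in $H^s(D)$ such that $\|T\zeta\|_{L^2(S)}$ is bounded away from zero on $\Om\times\Q\times\mathcal B$. There are $M\in\mathbb N$ and $N,c_1,r_*>0$ such that the vector
\[
z(\varphi,g,f)=\Big(\int_Dp(\varphi,g,f)F^i_{y,r}\,dx\Big)_{i=1}^M\in\R^M
\]
satisfies $|z(\varphi,g,f)|\ge c_1r^N$ whenever $(\varphi,g,f)\in\Om\times\Q\times\mathcal B$, $0<r\le r_*$ and $\dist(y,\Gamma(\varphi))\le r/4$. If the target is one-sided uniformly for $f\in\mathcal B$, one can take $M=1$ and $N=d+1$.
\end{lemma}

\begin{proof}
Fix $R$ as in Proposition \ref{prop:uc}, smaller than the radius in the ball condition and than $\frac12\dist(K,\Sigma\cup\overline\omega)$. Put $r_*=R/8$. By Lemma \ref{lem:G}, the closure $\mathcal Z$ of the set of residuals with $f\in\mathcal B$ is compact in $L^2(\omega)$. Moreover $T\zeta\ne0$ for $\zeta\in\mathcal Z$.

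\emph{Step 1: a lower bound at scale $R$.} Let $\zeta\in\mathcal Z$, $p=G_\varphi\zeta$ and $x\in\Gamma(\varphi)$. Suppose that $p=0$ in $B_{R/4}(x)$. A thin collar of $\Gamma(\varphi)$ in $\Omega(\varphi)$ is connected, and $p$ is harmonic there. So $p$ vanishes in a neighbourhood of $\overline{S(\varphi)}$, and hence $p=G_D\zeta$. This function is harmonic in the component of $D\setminus\overline\omega$ containing $K$, and thus vanishes in that component. This gives $T\zeta=0$, a contradiction. By Lemma \ref{lem:G} and the compactness of $\Om\times\mathcal Z\times\Gamma$, we conclude that $\|p\|_{L^2(B_{R/4}(x))}\ge c>0$ uniformly in $\varphi$, $\zeta$ and $x$.

\emph{Step 2: passage to scale $r$.} Take $x\in\Gamma(\varphi)$ with $|x-y|\le r/4$, so that $B_{r/2}(x)\subset B_r(y)\subset B_{2r}(x)$. By Step 1, Proposition \ref{prop:uc}.i applies with a uniform $A$. Iterating it, and using the Caccioppoli inequality, we obtain uniform constants $c,C,N_0$ with
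\[
\|p\|_{L^2(B_r(y))}\ge cr^{N_0},\qquad
r\|\nabla p\|_{L^2(B_r(y))}\le C\|p\|_{L^2(B_{4r}(x))}\le CC_A^3\|p\|_{L^2(B_r(y))}.
\]
The ball $B_r(y)$ contains the ball of radius $r/4$ in $S(\varphi)$ that touches $\Gamma(\varphi)$ at $x$. Hence, for a uniform $C'$, the function $P=r^{d/2}p(y+r\,\cdot)/\|p\|_{L^2(B_r(y))}$ belongs to
\[
\mathcal P=\{P:\ \|P\|_{L^2(B_1)}=1,\ \|P\|_{H^1(B_1)}\le C',\ P=0\text{ on some ball of radius }1/4\text{ in }B_1\}.
\]

\emph{Step 3: finitely many test functions suffice.} The set $\mathcal P$ is compact in $L^2(B_1)$. By analyticity it contains no harmonic function. So, by Weyl's lemma, each $P\in\mathcal P$ satisfies $\int P\Delta\Psi_i\ne0$ for some $i$. Compactness gives $M$ such that $\max_{i\le M}|\int P\Delta\Psi_i|>1/M$ on $\mathcal P$. Since
\[
\int_DpF^i_{y,r}\,dx=r^{d/2}\|p\|_{L^2(B_r(y))}\int_{B_1}P\Delta\Psi_i\,dx,
\]
the assertion holds with $N=N_0+d/2$.

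\emph{Step 4: the one-sided case.} Suppose that $\zeta\ge c$; the other sign is treated in the same way. Then $p\ge cG_\varphi\chi_\omega>0$ in $\Omega(\varphi)$. By compactness, $p$ has a uniform positive lower bound at the points of $\Omega(\varphi)$ with distance at least $R/4$ from its boundary. Hopf's barrier in interior balls of radius $R/2$ gives $-\partial_\nu p\ge c'>0$ on $\Gamma(\varphi)$. By Green's formula,
\[
\int_DpF^1_{y,r}\,dx=-r^2\int_{\Gamma(\varphi)}\partial_\nu p\;\Psi_1\Big(\frac{\cdot-y}r\Big)\,ds\ge c_1r^{d+1},
\]
because $B_{r/2}(y)$ contains $\Gamma(\varphi)\cap B_{r/4}(x)$, whose measure is comparable to $r^{d-1}$.
\end{proof}

The regret also involves the reference shape, so only balls that avoid $\Gamma(\rphi)$ will be used. The following lemma shows that they suffice to tell two shapes apart.

\begin{lemma}\label{lem:three}
There is $C_1>0$ with the following property. Let $\Gamma_0,\Gamma_1,\Gamma_2$ be surfaces of the form $\Gamma(\varphi)$ with $\varphi\in\Om$, and let $r>0$. Suppose that every point of $\Gamma_1$ is within distance $r$ of $\Gamma_0\cup\Gamma_2$, and every point of $\Gamma_2$ is within distance $r$ of $\Gamma_0\cup\Gamma_1$. Then the Hausdorff distance between $\Gamma_1$ and $\Gamma_2$ is at most $C_1r$.
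\end{lemma}

\begin{proof}
Otherwise there are triples $\Gamma_i^n$ with radii $r_n$ and Hausdorff distances $d_n$ such that $d_n/r_n\to\infty$. We may assume that $d_n$ is the maximum of $\dist(\cdot,\Gamma_2^n)$ on $\Gamma_1^n$. Put $h_n=\sqrt{r_nd_n}$. As $d_n$ is bounded, $h_n$, $r_n/h_n$ and $h_n/d_n$ tend to zero. For any points $x_n$, the uniform $C^2$ bounds imply that along a subsequence each set $(\Gamma_i^n-x_n)/h_n$ converges, in the sense of Kuratowski, to a set $\Pi_i$ that is a hyperplane or empty.

Suppose first that, for infinitely many $n$, some $x_n\in\Gamma_1^n$ has distance $h_n$ from $\Gamma_2^n$. Then $0\in\Pi_1$ and $\dist(0,\Pi_2)=1$, so $\Pi_1$ and $\Pi_2$ are distinct hyperplanes. The hypothesis gives $\Pi_1\subset\Pi_0\cup\Pi_2$ and $\Pi_2\subset\Pi_0\cup\Pi_1$. Hence $\Pi_1=\Pi_0=\Pi_2$, a contradiction.

In the remaining case, the connectedness of $\Gamma_1^n$ gives $\dist(\Gamma_1^n,\Gamma_2^n)>h_n>r_n$ for large $n$. Both surfaces then lie within distance $r_n$ of $\Gamma_0^n$. On the connected set $\Gamma_0^n$, the function $\dist(\cdot,\Gamma_2^n)$ thus takes a value at most $r_n$ and a value at least $h_n-r_n$. It therefore equals $h_n/2$ at some $x_n\in\Gamma_0^n$. In the limit, $\Pi_2\subset\Pi_0$, $0\in\Pi_0$ and $\dist(0,\Pi_2)=1/2$. This is impossible for two hyperplanes.
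\end{proof}

\subsection{Uniqueness and rate of convergence}

We can now prove the main result.

\begin{theorem}\label{thm:rate}
Let $s\ge0$ be an integer, and fix $\rphi$ and all data in Assumption \ref{ass} except $f$. For almost every $f\in H^s(D)$, all minimizers $\varphi^*$ of $J^*$ have the same boundary $\Gamma(\varphi^*)$, and there are $C,\gamma>0$, depending on $f$ and the other data, such that
\begin{equation}\label{growth}
d_H(\varphi,\varphi^*)\le C\big(J^*(\varphi)-m_0\big)^\gamma\qquad\text{for all }\varphi\in\Om .
\end{equation}
In particular, every choice of low-regret solutions satisfies
\[
d_H(\varphi_\eps,\varphi^*)\le C\eps^\gamma\qquad\text{for all }\eps>0 .
\]
For almost every $f$ for which the target is one-sided, this holds with every $\gamma\in\big(0,\frac1{2d+s+1}\big)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the random source.} For $k\ge1$ let $r_k=2^{-k}$ and $a_k=k^{-2}r_k^s$. Let $Y_k$ be the set of $y\in\frac{r_k}4\mathbb Z^d$ with $B_{r_k}(y)\subset D\setminus\overline\omega$. It has at most $Cr_k^{-d}$ elements. With independent variables $\xi_\bullet$ and $\xi^i_{k,y}$, uniformly distributed in $[-1,1]$, define
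\[
\Xi=\xi_\bullet f_\bullet+\sum_{k\ge1}a_k\sum_{y\in Y_k}\sum_{i\ge1}\xi^i_{k,y}F^i_{y,r_k}.
\]
The balls of level $k$ have bounded overlap, so the $k$th term has $C^s$ norm at most $Ck^{-2}$. The series therefore defines a continuous map from a countable product of compact intervals to $H^s(D)$. Thus the law of $\Xi$ has compact support.

Fix $f_0\in H^s(D)$. Conditioning on all variables but $\xi_\bullet$ and using Lemma \ref{lem:line}, we see that $f_0+\Xi\in\mathcal U$ almost surely. Cover $\mathcal U$ by countably many balls $\mathcal B$ as in Lemma \ref{lem:detect}. Include among them a cover of $\mathcal U_1$ by balls on which the target is uniformly one-sided. For each $\mathcal B$ we shall construct a Borel set $\mathcal N_{\mathcal B}$, independent of $f_0$, such that $\mathbb P(f_0+\Xi\in\mathcal N_{\mathcal B})=0$ and \eqref{growth} holds in $\mathcal B\setminus\mathcal N_{\mathcal B}$. Fix $\mathcal B$, take $M,N,c_1,r_*$ from Lemma \ref{lem:detect}, and set
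\[
\lambda=d+s+MN,\qquad\delta_k=k^{-4}r_k^\lambda .
\]

\emph{Step 2: two competing classes of shapes.} Let $r=r_k\le r_*$, and let $y\in Y_k$ be such that $B_r(y)\cap\Gamma(\rphi)=\emptyset$. Put
\[
\mathcal A=\{\varphi\in\Om:\dist(y,\Gamma(\varphi))\le r/4\},\qquad
\mathcal A'=\{\varphi\in\Om:\Gamma(\varphi)\cap B_r(y)=\emptyset\}.
\]
Note that $\rphi\in\mathcal A'$. For $\varphi\in\mathcal A$ the set $z(\varphi,\Q,\mathcal B)\subset\R^M$ is convex, because $p$ is affine in $(g,f)$. By Lemma \ref{lem:detect}, its distance from the origin is at least $c_1r^N$. Hence there is a unit vector $e(\varphi)$ such that
\[
e(\varphi)\cdot z(\varphi,g,f)\ge c_1r^N\qquad\text{for all }g\in\Q,\ f\in\mathcal B .
\]
Also $|z|\le C_2$, with $C_2$ independent of $k$ and $y$. Let $E_k$ be a $c_1r^N/(2C_2)$-net in the unit sphere of $\R^M$ with at most $Cr^{-N(M-1)}$ elements. Then the sets
\[
\mathcal A_e=\{\varphi\in\mathcal A:\ e\cdot z(\varphi,g,f)\ge\tfrac12c_1r^N\text{ for all }g\in\Q,\ f\in\mathcal B\},\qquad e\in E_k,
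\]
cover $\mathcal A$. They do not depend on $f$. For each nonempty $\mathcal A_e$ define
\[
\Phi(f)=\inf_{\varphi\in\mathcal A_e}J^*(\varphi;f)-\inf_{\varphi\in\mathcal A'}J^*(\varphi;f),\qquad
\mathcal N_{k,y,e}=\{f\in\mathcal B:\ |\Phi(f)|\le\delta_k\},
\]
where the dependence on the source is now displayed. The set $\mathcal N_{k,y,e}$ is closed, since $L$ is Lipschitz in $f\in\mathcal B$, uniformly in $(\varphi,g)$.

Let $F_e=\sum_{i\le M}e_iF^i_{y,r}$, and suppose that $f$ and $f+tF_e$ lie in $\mathcal B$, with $t>0$. By \eqref{silent}, replacing $f$ by $f+tF_e$ does not change $J_1(\varphi,g)$ for $\varphi\in\mathcal A'$, and in particular for $\varphi=\rphi$. For $\varphi\in\mathcal A_e$, integration of \eqref{df} along the segment shows that $J_1(\varphi,g)$ increases by at least $\frac12c_1r^Nt$, for every $g\in\Q$. Taking the supremum over $g$ and then the infima over $\varphi$, we obtain
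\begin{equation}\label{mono}
\Phi(f+tF_e)-\Phi(f)\ge\tfrac12c_1r^Nt .
\end{equation}

\emph{Step 3: near ties are unlikely.} Condition on all variables except $(\xi^i_{k,y})_{i\le M}$, which is uniformly distributed in $[-1,1]^M$. A shift of this vector by $te$ changes the source by $ta_kF_e$. By \eqref{mono}, the event $f_0+\Xi\in\mathcal N_{k,y,e}$ meets every line parallel to $e$ in a set of diameter at most $4\delta_k/(c_1a_kr_k^N)$. Fubini's theorem gives
\[
\mathbb P(f_0+\Xi\in\mathcal N_{k,y,e})\le C\delta_ka_k^{-1}r_k^{-N}.
\]
Let $\mathcal N_k$ be the union of these sets over all $y$ and $e$ considered in Step 2. Then
\[
\mathbb P(f_0+\Xi\in\mathcal N_k)\le Cr_k^{-d}\,r_k^{-N(M-1)}\,\delta_k\,k^2r_k^{-s-N}=Ck^{-2}.
\]
By the Borel--Cantelli lemma, $\mathcal N_{\mathcal B}=\limsup_k\mathcal N_k$ satisfies $\mathbb P(f_0+\Xi\in\mathcal N_{\mathcal B})=0$.

\emph{Step 4: the growth estimate.} Let $f\in\mathcal B\setminus\mathcal N_{\mathcal B}$. Choose $k_0$ such that $r_k\le r_*$, $2r_k<\dist(K,\Sigma\cup\overline\omega)$ and $f\notin\mathcal N_k$ for all $k\ge k_0$. We claim that, for $k\ge k_0$,
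\begin{equation}\label{isol}
J^*(\varphi_1),\,J^*(\varphi_2)\le m_0+\delta_k\quad\Longrightarrow\quad d_H(\varphi_1,\varphi_2)\le2C_1r_k .
\end{equation}
Suppose not. By Lemma \ref{lem:three}, after exchanging $\varphi_1$ and $\varphi_2$ if necessary, some $x\in\Gamma(\varphi_1)$ has distance larger than $2r_k$ from $\Gamma(\varphi_2)\cup\Gamma(\rphi)$. Since $d\le3$, there is $y\in Y_k$ with $|x-y|\le r_k/4$. For this $y$ we have $\rphi,\varphi_2\in\mathcal A'$, and $\varphi_1\in\mathcal A_e$ for some $e\in E_k$. Both infima in $\Phi(f)$ then lie in $[m_0,m_0+\delta_k]$. So $f\in\mathcal N_k$, a contradiction.

Letting $k\to\infty$ in \eqref{isol} shows that the optimal boundary is unique. Now let $d_H(\varphi,\varphi^*)>0$, and let $k\ge k_0$ be the least index with $2C_1r_k<d_H(\varphi,\varphi^*)$. By minimality and the boundedness of $D$, we have $r_k\ge c\,d_H(\varphi,\varphi^*)$ with $c>0$ independent of $\varphi$. For any $\gamma\in(0,1/\lambda)$, \eqref{isol} yields
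\[
J^*(\varphi)-m_0>\delta_k\ge c_\gamma r_k^{1/\gamma}\ge c_\gamma'\,d_H(\varphi,\varphi^*)^{1/\gamma}.
\]
This is \eqref{growth}, and the rate follows from \eqref{basic}. In the one-sided case $M=1$ and $N=d+1$, so that $\lambda=2d+s+1$.
\end{proof}

\begin{corollary}\label{cor:noise}
\begin{itemize}
\item[i.] Suppose that \eqref{growth} holds for the given data. Replace $u_d$ by $\tilde u_d$ with $\|\tilde u_d-u_d\|_{L^2(\omega)}\le\delta$, and let $\tilde\varphi$ minimize the resulting low-regret functional up to an error $\theta\ge0$. Then $d_H(\tilde\varphi,\varphi^*)\le C(\eps+\delta+\theta)^\gamma$.
\item[ii.] Theorem \ref{thm:rate} remains true if $L$ in \eqref{regret} is replaced by the exact regret $J(\varphi,g)-J(\rphi,g)$.
\end{itemize}
\end{corollary}

\begin{proof}
The terms quadratic in $u_d$ cancel in $L$, and the states are uniformly bounded in $L^2(\omega)$. So the change of target changes $L$ by at most $C\delta$. As in \eqref{basic}, it follows that $J^*(\tilde\varphi)-m_0\le C(\eps+\delta+\theta)$, and \eqref{growth} gives part i.

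The exact regret equals $L(\varphi,g)+\frac12\|v(\varphi,g)\|^2_{L^2(\omega)}-\frac12\|v(\rphi,g)\|^2_{L^2(\omega)}$. The additional terms are continuous on $\Om\times\Q$ and independent of $f$. Thus minimizers exist, \eqref{basic} and \eqref{mono} still hold, and the proof above applies without change.
\end{proof}

\section{First-order expansion of the regret}\label{sec:first}

We return to an arbitrary $f\in L^2(D)$. We call the no-regret problem \emph{regular} if $W(\varphi)\not\equiv0$ for every minimizer $\varphi$ of $J^*$. This condition is discussed at the end of the section.

\begin{lemma}\label{lem:bang}
For every $\varphi\in\Om$,
\begin{equation}\label{identity}
J_\eps(\varphi)=J^*(\varphi)-\frac\eps2\|g^*(\varphi)\|_\Sigma^2+\frac\eps2\|g^*(\varphi)-g_\eps(\varphi)\|_\Sigma^2 .
\end{equation}
If $W(\varphi)\not\equiv0$, then $W(\varphi)\ne0$ a.e.\ on $\Sigma$. In this case there are $C,\alpha>0$, depending on $\varphi$, such that for $\eps\in(0,1]$ and $\psi\in\Om$,
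\[
\|g^*(\varphi)-g_\eps(\varphi)\|_\Sigma\le C\eps^\alpha,\qquad\|g^*(\varphi)-g^*(\psi)\|_\Sigma\le C\,d_H(\varphi,\psi)^\alpha .
\]
\end{lemma}

\begin{proof}
At each point of $\Sigma$, either $g_\eps=g^*$ or $W=\eps g_\eps$. Hence $W(g^*-g_\eps)=\eps g_\eps(g^*-g_\eps)$, and
\[
Wg^*-\Big(Wg_\eps-\frac\eps2g_\eps^2\Big)=\frac\eps2\big((g^*)^2-(g^*-g_\eps)^2\big).
\]
Integration gives \eqref{identity}.

If $W(\varphi)\not\equiv0$, Proposition \ref{prop:uc}.ii applies to $h=w(\rphi)-w(\varphi)$. It gives $|\{|W(\varphi)|\le t\}|\le Ct^\kappa$ for all $t>0$. The functions $g^*(\varphi)$ and $g_\eps(\varphi)$ differ only on
\[
\{|W(\varphi)|<\eps\rho\}\subset\{|W(\varphi)|<\eps^{1/2}\}\cup\{\rho>\eps^{-1/2}\},
\]
which has measure at most $C\eps^{\kappa/2}$. By Lemma \ref{lem:holder}, $g^*(\varphi)$ and $g^*(\psi)$ differ only where $|W(\varphi)|\le Cd_H(\varphi,\psi)^{1/2}$. This set has measure at most $Cd_H(\varphi,\psi)^{\kappa/2}$. Both differences are bounded by $2\rho\in L^4(\Sigma)$, so H\"older's inequality gives the estimates with $\alpha=\kappa/8$.
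\end{proof}

\begin{theorem}\label{thm:first}
Suppose that Assumption \ref{ass} holds and that the no-regret problem is regular. Then $\Theta=\max\{\|g^*(\varphi)\|_\Sigma^2:J^*(\varphi)=m_0\}$ exists, and the following hold as $\eps\to0$.
\begin{itemize}
\item[i.] $m_0-m_\eps=\frac\eps2\Theta+o(\eps)$ and $J^*(\varphi_\eps)-m_0=o(\eps)$.
\item[ii.] If $\varphi_\eps\to\varphi_0$ along a sequence, then $\|g^*(\varphi_0)\|_\Sigma^2=\Theta$, and $g_\eps(\varphi_\eps)\to g^*(\varphi_0)$ strongly in $L^2(\Sigma)$ along this sequence.
\item[iii.] If $g_a=-g_b$, or if \eqref{growth} holds, then both remainders in i are $O(\eps^{1+\beta})$ for some $\beta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $n(\varphi)=\|g^*(\varphi)\|_\Sigma^2$ and $R_\eps(\varphi)=\|g^*(\varphi)-g_\eps(\varphi)\|_\Sigma^2$. By Lemma \ref{lem:bang}, the map $g^*:\Om\to L^2(\Sigma)$ is norm continuous at every minimizer of $J^*$. The minimizers form a compact set, so $\Theta=n(\varphi^*)$ for one of them. Since all accumulation points of $(\varphi_\eps)$ are minimizers, $\limsup n(\varphi_\eps)\le\Theta$.

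Inserting \eqref{identity} in $J_\eps(\varphi_\eps)\le J_\eps(\varphi^*)$ gives
\begin{equation}\label{key1}
0\le\frac2\eps\big(J^*(\varphi_\eps)-m_0\big)+R_\eps(\varphi_\eps)\le n(\varphi_\eps)-\Theta+R_\eps(\varphi^*).
\end{equation}
Inserting it in $(J^*-J_\eps)(\varphi^*)\le m_0-m_\eps\le(J^*-J_\eps)(\varphi_\eps)$ gives
\begin{equation}\label{key2}
\Theta-R_\eps(\varphi^*)\le\frac2\eps(m_0-m_\eps)\le n(\varphi_\eps).
\end{equation}
As $R_\eps(\varphi^*)\le C\eps^{2\alpha}$, part i follows. Inequality \eqref{key1} also shows that $n(\varphi_\eps)\to\Theta$ and $R_\eps(\varphi_\eps)\to0$. Together with the continuity of $g^*$ at $\varphi_0$, this proves part ii.

If $g_a=-g_b$, then $n(\varphi_\eps)\le\|\rho\|_\Sigma^2=\Theta$. If \eqref{growth} holds, then \eqref{basic} and Lemma \ref{lem:bang} give $n(\varphi_\eps)\le\Theta+C\eps^{\alpha\gamma}$. In either case, part iii follows from \eqref{key1} and \eqref{key2}.
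\end{proof}

If $g_a<0<g_b$ on a set of positive measure, then $\Theta>0$. For such regular problems, the order $\eps$ in \cite[Lemma 3]{KS} is therefore exact, although the excess regret of $\varphi_\eps$ is of smaller order.

To describe the scope of the regularity condition, put $\sigma(W)=\max_{g\in\Q}\langle W,g\rangle_\Sigma\ge0$.

\begin{proposition}\label{prop:reg}
\begin{itemize}
\item[i.] If $D\setminus(K\cup\overline\omega)$ is connected, the problem is regular if and only if $m_0<0$, that is, if and only if $\rphi$ is not a no-regret solution.
\item[ii.] For any $\omega$, if the problem with the box $t\Q$ is not regular for some $t\in(0,1)$, then the low-regret solutions for the box $\Q$ satisfy $\sigma(W(\varphi_\eps))\le\frac{\eps}{2(1-t)}\|\rho\|_\Sigma^2$.
\end{itemize}
\end{proposition}

\begin{proof}
i. We have $J^*(\rphi)=0$ and $W(\rphi)=0$, so regularity implies $m_0<0$. Conversely, let $W(\varphi)=0$. The function $h=w(\rphi)-w(\varphi)$ has zero Cauchy data on $\Sigma$, so it vanishes in $D\setminus(K\cup\overline\omega)$. In $D\setminus K$ it thus has compact support and solves $-\Delta h=y\chi_\omega$, where $y=u(\rphi)-u(\varphi)$ is harmonic. Testing with $y$ gives $y=0$ in $\omega$. Hence $J^*(\varphi)=0$, and $\varphi$ is not a minimizer if $m_0<0$.

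ii. Let $\hat\varphi$ minimize $j+t\sigma(W)$, with $W(\hat\varphi)=0$. Then $j+t\sigma(W)\ge j(\hat\varphi)=J^*(\hat\varphi)\ge m_0$ on $\Om$. Therefore $(1-t)\sigma(W)\le J^*-m_0$, and \eqref{basic} applies.
\end{proof}

Consequently, among the boxes $t\Q$ with $t>0$, at most one is covered neither by Theorem \ref{thm:first} nor by Proposition \ref{prop:reg}.ii. We also note that if $\rphi$ is a global minimizer of $J(\cdot,0)$, then $m_\eps=m_0=0$ for all $\eps$, and the problem is not regular.

\section{Optimality condition for the no-regret problem}\label{sec:kkt}

For $\varphi,\psi\in\Om$ and $g\in\Q$ define
\[
L'(\varphi,g;\psi)=\int_{\Gamma(\varphi)}\big(\partial_\nu u\,\partial_\nu p+\partial_\nu w\,\partial_\nu v\big)\,\big((\psi-\varphi)\circ\tau_\varphi^{-1}\big)\cdot\nu\,ds .
\]
Here $u$ and $v$ solve \eqref{state}, and $w,p\in H_0^1(\Omega(\varphi))$ solve
\[
-\Delta w=(u-u_d)\chi_\omega,\qquad-\Delta p=(u+v-u_d)\chi_\omega .
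\]

\begin{lemma}\label{lem:der}
The function $L'$ is continuous on $\Om\times\Q\times\Om$, and affine in each of $g$ and $\psi$. With $\varphi^t=\varphi+t(\psi-\varphi)$,
\[
L(\varphi^t,g)=L(\varphi,g)+tL'(\varphi,g;\psi)+o(t)\qquad\text{as }t\searrow0,\text{ uniformly in }g\in\Q .
\]
\end{lemma}

\begin{proof}
The affine dependence is clear. Continuity follows from \eqref{rep}, \eqref{resid}, the compactness of $\Lambda$, and Lemma \ref{lem:G} with a Sobolev exponent larger than $3/2$.

Let $V=(\psi-\varphi)\circ\tau_\varphi^{-1}$, so that $\Omega(\varphi^t)=(I+tV)(\Omega(\varphi))$. We use Hadamard's formula \cite[Section 5.3]{HP}. For $F\in L^2(D)$, the quotient $(G_{\varphi^t}F-G_\varphi F)/t$ converges in $L^2(\omega)$ to the harmonic function in $\Omega(\varphi)$ that equals $0$ on $\Sigma$ and $-\partial_\nu(G_\varphi F)\,V\cdot\nu$ on $\Gamma(\varphi)$. By the Banach--Steinhaus theorem, the convergence is uniform for $F$ in the compact set $\Lambda\Q$. Let $u'$ and $v'$ be the limits for the two sources in \eqref{rep}. The difference quotient of $L$ then converges, uniformly in $g$, to
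\[
(u+v-u_d,u')_{L^2(\omega)}+(u-u_d,v')_{L^2(\omega)}=-\int_{\Gamma(\varphi)}(u'\partial_\nu p+v'\partial_\nu w)\,ds=L'(\varphi,g;\psi).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:kkt}
Suppose that Assumption \ref{ass} holds. For every local minimizer $\varphi^*$ of $J^*$ there is $g\in\Q$ such that
\begin{equation}\label{kkt}
\begin{gathered}
g=g_b\ \text{ a.e.\ on }\{W(\varphi^*)>0\},\qquad g=g_a\ \text{ a.e.\ on }\{W(\varphi^*)<0\},\\
L'(\varphi^*,g;\psi)\ge0\qquad\text{for all }\psi\in\Om .
\end{gathered}
\end{equation}
If $W(\varphi^*)\not\equiv0$, then $g=g^*(\varphi^*)$ is unique and equals $g_a$ or $g_b$ at almost every point. Moreover, every accumulation point of $(\varphi_\eps,g_\eps(\varphi_\eps))$ in $\Om\times\Q$, as $\eps\to0$, solves \eqref{kkt}.
\end{theorem}

\begin{proof}
We treat all $\eps\ge0$ together, with $J_0=J^*$. Let $\Q_\eps(\varphi)$ be the set of maximizers of $L(\varphi,g)-\frac\eps2\|g\|_\Sigma^2$ in $\Q$. It is nonempty, convex and compact. The first line of \eqref{kkt} says that $g\in\Q_0(\varphi^*)$. By Lemma \ref{lem:holder} and the weak lower semicontinuity of the norm, the set of triples $(\eps,\varphi,g)$ with $g\in\Q_\eps(\varphi)$ is closed.

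We use Danskin's argument \cite{Dan}. Let $\varphi$ be a local minimizer of $J_\eps$, let $\psi\in\Om$, and pick $g^t\in\Q_\eps(\varphi^t)$. For small $t>0$, Lemma \ref{lem:der} gives
\[
0\le J_\eps(\varphi^t)-J_\eps(\varphi)\le L(\varphi^t,g^t)-L(\varphi,g^t)=tL'(\varphi,g^t;\psi)+o(t).
\]
Passing to a weakly convergent subsequence of $(g^t)$, we find $\max_{g\in\Q_\eps(\varphi)}L'(\varphi,g;\psi)\ge0$. Since $L'(\varphi,\cdot\,;\cdot)$ is continuous and affine in each variable on compact convex sets, the minimax theorem \cite{Sion} gives
\[
\max_{g\in\Q_\eps(\varphi)}\min_{\psi\in\Om}L'(\varphi,g;\psi)=\min_{\psi\in\Om}\max_{g\in\Q_\eps(\varphi)}L'(\varphi,g;\psi)\ge0 .
\]
For $\eps=0$ this proves \eqref{kkt}. If $W(\varphi^*)\not\equiv0$, then $\Q_0(\varphi^*)=\{g^*(\varphi^*)\}$ by Lemma \ref{lem:bang}.

For $\eps>0$ we have $\Q_\eps(\varphi)=\{g_\eps(\varphi)\}$, so $L'(\varphi_\eps,g_\eps(\varphi_\eps);\psi)\ge0$ for all $\psi\in\Om$. The last assertion follows from the closedness noted above and the continuity of $L'$.
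\end{proof}

\begin{remark}
For $\eps>0$, the inequality obtained in the proof corresponds to the condition in \cite[Section 4]{KS}, with $v$ in the role of the adjoint variable $\hat q$. Our computation gives this variable the boundary value $+g_\eps(\varphi)$ on $\Sigma$, whereas \cite[Theorem 4]{KS} has the opposite sign.
\end{remark}

\section{Conclusion and outlook}\label{sec:end}

For almost every source, convergence of low-regret solutions along a subsequence has been strengthened to convergence of the whole family of shapes, at an algebraic rate, to a unique no-regret shape. For regular problems the first-order term of the optimal value was determined, and the limiting optimality system was obtained for all data.

Theorem \ref{thm:rate} has two limitations. First, the target and the reference field are fixed before the source is chosen. The theorem makes no assertion about a prescribed source such as $f=1$, or about a target generated exactly from the same source. Second, we do not know whether the exponent can be chosen independently of the data in general, and we do not claim that the bound $1/(2d+s+1)$ for one-sided targets is optimal. Determining the best exponent, and treating observations on the boundary, remain open.

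\begin{thebibliography}{99}
\bibitem{AC} M. Abdelli and C. Castro, Analysis and numerical approximation of optimal control for wave equations with incomplete data, arXiv:2612.42793.
\bibitem{AE} V. Adolfsson and L. Escauriaza, $C^{1,\alpha}$ domains and unique continuation at the boundary, \emph{Comm. Pure Appl. Math.} 50 (1997), 935--969.
\bibitem{BV} R. Beier and B. V\"ocking, Typical properties of winners and losers in discrete optimization, \emph{SIAM J. Comput.} 35 (2006), 855--881.
\bibitem{Chr} J. P. R. Christensen, On sets of Haar measure zero in abelian Polish groups, \emph{Israel J. Math.} 13 (1972), 255--260.
\bibitem{CF} R. Coifman and C. Fefferman, Weighted norm inequalities for maximal functions and singular integrals, \emph{Studia Math.} 51 (1974), 241--250.
\bibitem{DL} M. Dambrine and J. Lamboley, Stability in shape optimization with second variation, \emph{J. Differential Equations} 267 (2019), 3009--3045.
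\bibitem{Dan} J. M. Danskin, The theory of max-min, with applications, \emph{SIAM J. Appl. Math.} 14 (1966), 641--664.
\bibitem{GL} N. Garofalo and F.-H. Lin, Monotonicity properties of variational integrals, $A_p$ weights and unique continuation, \emph{Indiana Univ. Math. J.} 35 (1986), 245--268.
\bibitem{HP} A. Henrot and M. Pierre, \emph{Shape Variation and Optimization}, European Mathematical Society, 2018.
\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992), 217--238.
\bibitem{IL} A. Ioffe and R. E. Lucchetti, Generic well-posedness in minimization problems, \emph{Abstr. Appl. Anal.} 2005, no.~4, 343--360.
\bibitem{KN} I. Kukavica and K. Nystr\"om, Unique continuation on the boundary for Dini domains, \emph{Proc. Amer. Math. Soc.} 126 (1998), 441--446.
\bibitem{KS} K. Kunisch and J. S. H. Simon, Low-regret shape optimization in the presence of missing Dirichlet data, arXiv:2412.06479.
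\bibitem{Lions} J.-L. Lions, Contr\^ole \`a moindres regrets des syst\`emes distribu\'es, \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 315 (1992), 1253--1257.
\bibitem{MVV} K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, \emph{Combinatorica} 7 (1987), 105--113.
\bibitem{NOV} O. Nakoulima, A. Omrane and J. Velin, On the Pareto control and no-regret control for distributed systems with incomplete data, \emph{SIAM J. Control Optim.} 42 (2003), 1167--1184.
\bibitem{Niu} G. Niu, Generic uniqueness of isoperimetric regions in arbitrary dimension, arXiv:2609.20790.
\bibitem{PW} F. P\"orner and D. Wachsmuth, Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations, arXiv:1705.01427.
\bibitem{Sion} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958), 171--176.
\bibitem{WW} G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional, \emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 858--886.
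\end{thebibliography}

\end{document}
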